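\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cbar}{\overline{\C}_+}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Pp}{\mathbf{P}_+}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\TT}{\mathbf{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Coprime factorizations under polynomial stability]{Stabilizability and coprime factorizations\\ under polynomial stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines which stabilizable plants have coprime factorizations when stability is polynomial. Let $\PP$ be the ring of functions that are holomorphic near the closed right half-plane, bounded on every half-plane $\re s>\varepsilon>0$, and polynomially bounded on the imaginary axis. Let $\Pp$ be the subring in which the polynomial bound holds on the whole right half-plane, as polynomial input-output stability requires. We prove that every stabilizable plant over $\PP$ has a doubly coprime factorization. Over $\Pp$ this is false, and we find the complete obstruction. For a stabilizable plant that is bounded on every half-plane $\re s>\varepsilon>0$, the obstruction vanishes if and only if the plant is polynomially bounded in each region $\re s\geq c/\log\log(3+|s|)$, with an exponent independent of $c>0$. We also prove a corona theorem for $\Pp$. It gives a pointwise solvability condition for robust regulation with a stabilizable scalar signal generator.
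\end{abstract}

\maketitle

\section{Introduction}

Most frequency domain methods of feedback design start from a coprime factorization of the plant. The Youla parametrization and the classical form of the internal model principle are examples \cite{Vidyasagar}. A plant with a coprime factorization is stabilizable, so these methods cover all stabilizable plants exactly when the converse holds. Whether it does depends on the ring of stable transfer functions. The question goes back to \cite{VSF}.

The converse holds over $H^\infty$ by a theorem of Inouye and Smith \cite{Inouye,Smith}. More generally, it holds over every projective free domain \cite{Quadrat}, and this covers several Banach algebras used for distributed parameter systems \cite{BrudnyiSasane,FrentzSasane}. It fails over $\mathbb Z[\sqrt{-5}]$ and over $\R[x^2,x^3]$ \cite{Anantharam,MoriAbe}.

Robust regulation of signals with infinitely many frequencies calls for a weaker notion of stability than $H^\infty$. For this purpose, Laakkonen and Pohjolainen introduced the ring $\PP$ of functions that are bounded on every half-plane $\re s>\varepsilon>0$ and polynomially bounded on the imaginary axis \cite{LaakkonenPhd,LP}. Laakkonen and Quadrat \cite{LQ} note that it is unknown whether stabilizable plants over $\PP$ have coprime, or even weakly coprime, factorizations. This is one of their reasons for building a regulation theory without such factorizations, later extended to multi-input multi-output (MIMO) plants in \cite{LaakkonenMIMO}.

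In this paper, we settle that question. Throughout, stable functions are holomorphic in a neighborhood of the closed right half-plane. The answer depends on where the polynomial bound is imposed. Let $\Pp$ consist of those $f\in\PP$ that are polynomially bounded on the whole right half-plane. By the Paley--Wiener theorem, these are exactly the elements of $\PP$ whose input-output map is bounded from some Sobolev space $H_0^k(0,\infty)$ to $L^2(0,\infty)$. Thus $\Pp$ is the part of $\PP$ that expresses polynomial stability in the time domain, cf.\ \cite{PL}. The main results, all valid for MIMO plants, are the following.
\begin{itemize}
\item The ring $\PP$ is projective free, so every plant that is stabilizable over $\PP$ has a doubly coprime factorization over $\PP$ (Theorem~\ref{thm:P}).
\item The analogue over $\Pp$ is false. A stabilizable plant has a doubly coprime factorization over $\Pp$ if and only if a class built from one scalar function is trivial, and there is an explicit test for this (Theorems~\ref{thm:main} and~\ref{thm:test}).
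\item If the stabilizable plant is bounded on every half-plane $\re s>\varepsilon>0$, the test reduces to a polynomial bound in the regions $\re s\geq c/\log\log(3+|s|)$, with one exponent for all $c>0$ (Theorem~\ref{thm:loglog}).
\item The corona theorem holds in $\Pp$ (Theorem~\ref{thm:corona}). For stabilizable plants and stabilizable scalar signal generators, it replaces the algebraic solvability conditions of \cite{LQ,LaakkonenMIMO} by a pointwise inequality (Theorem~\ref{thm:regulation}).
\end{itemize}
For instance, the plant
\begin{equation}\label{eq:intro}
p(s)=\sum_{k\geq3}\frac{1}{(\log k)^k}\left(\frac1{(s-i2^k)^k}+\frac1{(s+i2^k)^k}\right)
\end{equation}
is stabilizable over $\Pp$ and has no weakly coprime factorization over $\Pp$. It is the transfer function of a Hilbert space system with bounded control and observation operators. We know of no earlier example of this kind for a stability notion in use for continuous-time systems with finitely many inputs and outputs.

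The link between stabilization and idempotent matrices is known \cite{Sule,MoriAbe,Quadrat}. Our method is to write $\Pp$ as the intersection of two simpler rings and to glue. Its algebraic pattern is that of Karoubi \cite{Karoubi} and of Beauville and Laszlo \cite{BL}, and the reduction to a scalar obstruction imitates Serre's general position argument \cite{Serre}. The analytic fact that makes the gluing possible is Lemma~\ref{lem:split}.

Section~\ref{sec:problem} fixes the notation and lists the classical results that we use. The corona theorem is proved in Section~\ref{sec:corona}. Sections~\ref{sec:P} and~\ref{sec:Pp} treat factorizations over $\PP$ and $\Pp$, and Section~\ref{sec:regulation} treats robust regulation. Examples and concluding remarks follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

\section{The problem formulation}\label{sec:problem}

We write $\C_a:=\{\re s>a\}$, $\C_+:=\C_0$, and
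\[
\rho(s):=\frac1{1+s}.
\]
The notation $x\lesssim y$ means that $x\leq My$ for a constant $M$, and $x\asymp y$ means that $x\lesssim y\lesssim x$. The group of units of a ring $A$ is $A^\times$.

\begin{definition}
We consider the following rings of holomorphic functions on $\C_+$.
\begin{enumerate}
\item $\BB:=\bigcap_{\varepsilon>0}H^\infty(\C_\varepsilon)$ and $\TT:=\bigcup_{k\geq0}\rho^{-k}\BB$.
\item $\HH$ consists of the functions that are holomorphic near $\Cbar$ and polynomially bounded on $\Cbar$.
\item $\PP$ consists of the elements of $\BB$ that are holomorphic near $\Cbar$ and polynomially bounded on $i\R$.
\item $\Pp:=\BB\cap\HH$.
\end{enumerate}
A nonnegative function is \emph{moderate} if it is polynomially bounded on $\C_+$ and bounded on every $\C_\varepsilon$, $\varepsilon>0$.
\end{definition}

Note that $\HH=\bigcup_k\rho^{-k}\Pp\subset\TT$. In the next definition, $A$ is any integral domain containing $\C$, and $Q(A)$ is its field of fractions.

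\begin{definition}
Let $P\in Q(A)^{n\times m}$.
\begin{enumerate}
\item A controller $C\in Q(A)^{m\times n}$ \emph{stabilizes} $P$ if $\det(I-PC)\neq0$ and
\[
\begin{pmatrix}(I-PC)^{-1}&(I-PC)^{-1}P\\ C(I-PC)^{-1}&(I-CP)^{-1}\end{pmatrix}
\]
is a matrix over $A$.
\item A representation $P=ND^{-1}$ by matrices over $A$ is a \emph{right coprime factorization} if $\binom DN$ has a left inverse over $A$. Left coprime factorizations $P=\widetilde D^{-1}\widetilde N$ are defined by transposition. Such a pair is \emph{doubly coprime} if $\binom DN$ is the first block column of an invertible matrix over $A$ whose inverse has last block row $(-\widetilde N\ \ \widetilde D)$.
\item A scalar representation $\gamma/\theta$ is \emph{weakly coprime} if every $x\in Q(A)$ with $x\gamma,x\theta\in A$ lies in $A$.
\item An idempotent matrix $E$ \emph{splits} over $A$ if $E=UV$ and $VU=I$ for some matrices $U,V$ over $A$. The ring $A$ is \emph{projective free} if every nonzero idempotent matrix over $A$ splits.
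\end{enumerate}
\end{definition}

Our problem is to decide which stabilizable plants have coprime factorizations for $A=\PP$ and for $A=\Pp$. We use the following classical results.

\begin{theorem}\label{thm:tools}
\begin{enumerate}
\item[(a)] (Carleson, Wolff; \cite[Ch.~VIII]{Garnett}.) If $h,f_1,\dots,f_q\in H^\infty(\C_a)$ and $|h|\lesssim\sum|f_j|$, then $h^3$ lies in the ideal generated by the $f_j$.
\item[(b)] (Beurling, Lax; \cite{Lax}.) A nonzero closed subspace of $H^2(\C_+)^q$ that is invariant under multiplication by $H^\infty(\C_+)$ equals $UH^2(\C_+)^r$, where $U\in H^\infty(\C_+)^{q\times r}$ and $U^*U=I$ a.e.\ on $i\R$.
\item[(c)] (\cite{Quadrat,BrudnyiSasane}.) The ring $H^\infty(\C_a)$ is projective free.
\item[(d)] (Arakelyan; \cite[Ch.~IV]{Gaier}.) Let $S\subset\C$ be closed, and let $(\C\cup\{\infty\})\setminus S$ be connected and locally connected at $\infty$. Then every function that is continuous on $S$ and holomorphic in its interior is a uniform limit on $S$ of entire functions.
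\item[(e)] (\cite[Ch.~15]{Rudin}, \cite{Kaplansky}.) The ring of all holomorphic functions on a plane domain is a B\'ezout domain. Hence it is projective free, and every square matrix over it becomes upper triangular after left multiplication by a suitable invertible matrix.
\end{enumerate}
\end{theorem}

A \emph{graph projection} of $P$ over $A$ is an idempotent matrix over $A$ whose range over $Q(A)$ is the graph of $P$. Equivalently, it is a matrix over $A$ of the form
\begin{equation}\label{eq:graph}
E=\begin{pmatrix}I\\P\end{pmatrix}\begin{pmatrix}X&-Y\end{pmatrix},\qquad X-YP=I.
\end{equation}
The next lemma is essentially contained in \cite{Sule,Quadrat}. We include the proof because it is used again later.

\begin{lemma}\label{lem:graph}
The plant $P$ is stabilizable if and only if it has a graph projection $E$. In that case:
\begin{enumerate}
\item $P$ has a right (resp., left) coprime factorization if and only if $E$ (resp., $I-E$) splits. If both split, $P$ has a doubly coprime factorization.
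\item If $P$ is scalar, every weakly coprime factorization of $P$ is coprime.
\end{enumerate}
\end{lemma}

\begin{proof}
A stabilizing controller gives \eqref{eq:graph} with $X=(I-CP)^{-1}$ and $Y=XC$. Conversely, if \eqref{eq:graph} holds and $\det X\neq0$, then $C=X^{-1}Y$ is stabilizing, since the closed loop has blocks $I+PY$, $PX$, $Y$ and $X$. If $\det X=0$, choose $0\neq d\in A$ such that $dP$ is a matrix over $A$, and consider the graph projections
\begin{equation}\label{eq:perturb}
(1-z)E+z\begin{pmatrix}I&0\\P&0\end{pmatrix},\qquad z\in\C d.
\end{equation}
The polynomial $\det((1-z)X+zI)$ equals $1$ at $z=1$. It has therefore finitely many roots, and some $z\in\C d$ gives a controller.

(1) If $E=UV$ is a splitting, the columns of $U=\binom DN$ form a basis of the graph, so $P=ND^{-1}$ is right coprime. Conversely, if $U=\binom DN$ has a left inverse $V_0$, then $E=U(V_0E)$ is a splitting. Transposition gives the statement on $I-E$, whose rows span the annihilator of the graph. If $E=UV$ and $I-E=U'V'$ are splittings, then $(U\ \ U')^{-1}=\binom V{V'}$.

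(2) If $P=\gamma/\theta$ is weakly coprime, then $X/\theta$ and $Y/\theta$ lie in $A$, because $X,PX,Y,PY\in A$. Moreover, $(X/\theta)\theta-(Y/\theta)\gamma=1$.
\end{proof}

\section{The corona theorem}\label{sec:corona}

Our basic tool is the Taylor expansion of a function about $s+1$, evaluated at $s$. Put
\[
f^{[j]}(s):=\frac{(-1)^jf^{(j)}(s+1)}{j!}.
\]

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item If $0<a\leq\frac12$ and $b>a$, every $f\in H^\infty(\C_a)$ is a uniform limit on $\C_b$ of elements of $H^\infty(\C_+)$.
\item For every $f\in\TT$ and every integer $k$, there is $h\in\HH$ such that $h'\in\HH$ and $f-h\in\rho^k\BB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Cauchy's inequality gives
\begin{equation}\label{eq:cauchy}
|f^{[j]}(s)|\leq(1+\re s-a)^{-j}\sup_{\C_a}|f|,\qquad\re s>a-1.
\end{equation}
Hence $f^{[j]}\in H^\infty(\C_+)$, and $\sum_jf^{[j]}=f$ uniformly on $\C_b$.

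(2) The functions $h$ with $h,h'\in\HH$ form a ring containing $\rho$ and $\rho^{-1}$. By iteration, it is enough to treat $f\in\BB$ and $k=1$. Put
\[
M_j:=\sup_{\Cbar}\bigl(|f^{[j]}|+|(f^{[j]})'|\bigr),\qquad\Omega_j:=j^3(1+M_j).
\]
We have $(f^{[j]})'=-(j+1)f^{[j+1]}$, and \eqref{eq:cauchy} holds for every small $a>0$. Thus $\Omega_j^{1/j}\to1$. Define
\[
h:=f^{[0]}+\sum_{j\geq1}f^{[j]}w_j,\qquad w_j(s):=\left(\frac s{s+\Omega_j}\right)^j.
\]
On a compact subset of $\C_{-1}$, the functions $f^{[j]}$ grow at most geometrically in $j$, while $|w_j|^{1/j}\to0$ uniformly. So $h$ is holomorphic on $\C_{-1}$. On $\Cbar$ we have
\[
|w_j|\leq\frac{|s|}{\Omega_j},\qquad|w_j'|\leq\frac j{\Omega_j},\qquad|1-w_j|\leq j\,\Omega_j|\rho|.
\]
The first two inequalities give $|h|+|h'|\lesssim1+|s|$. The third, with \eqref{eq:cauchy} for $a=\varepsilon/2$, shows that on $\C_\varepsilon$
\[
\frac{|f-h|}{|\rho|}\lesssim\sum_{j\geq1}j\,\Omega_j(1+\varepsilon/2)^{-j}<\infty.\qedhere
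\]
\end{proof}

\begin{lemma}\label{lem:free}
The rings $\HH$ and $\BB$ are projective free.
\end{lemma}

\begin{proof}
Let $E\neq0$ be a $q\times q$ idempotent over $\HH$. By Theorem~\ref{thm:tools}(b),
\[
\{x\in H^2(\C_+)^q:Ex=x\}=UH^2(\C_+)^r,
\]
and in particular $EU=U$. For large $k$, the columns of $\rho^kE$ are bounded and belong to this space. So $E=UV$ with $\rho^kV$ over $H^2(\C_+)$. Since $V=U^*E$ a.e.\ on $i\R$, the function $\rho^kV$ is bounded. From $UVU=U$ we get $VU=I$.

It remains to continue $U$ and $V$ across the axis. On the left half of a small disc centered on $i\R$, the function $U(-\bar s)^*E(s)$ is bounded and holomorphic, and it has the same boundary values as $V$. Morera's theorem continues $V$ to the disc. The identity $V^*V=E^*E$ then holds everywhere on $i\R$. An idempotent has constant rank, so $V$ has rank $r$ there. Locally $V$ has a holomorphic right inverse $R$, and $U=ER$ continues $U$.

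Now let $E\neq0$ be an idempotent over $\BB$, and put $a_j:=2^{-j}$ for $j\geq1$. By Theorem~\ref{thm:tools}(c), there are splittings $E=U_jV_j$ over $H^\infty(\C_{a_{j+1}})$. We modify them successively. The matrix $G:=V_{j+1}U_j$ is invertible over $H^\infty(\C_{a_{j+1}})$, with $U_j=U_{j+1}G$ and $V_j=G^{-1}V_{j+1}$. Fix $b\in(a_{j+1},a_j)$ and write
\[
G(s)=\prod_{l=0}^{L-1}\Bigl[G\bigl(s+\tfrac lL\bigr)\,G\bigl(s+\tfrac{l+1}L\bigr)^{-1}\Bigr]\cdot G(s+1).
\]
Since $G'$ is bounded on $\C_b$, each bracket is within $\frac12$ of $I$ on $\C_b$ when $L$ is large. It is then the exponential of a matrix over $H^\infty(\C_b)$. Approximating these logarithms by Lemma~\ref{lem:split}(1), we obtain an invertible $\widetilde G$ over $H^\infty(\C_+)$ such that $\widetilde G^{\pm1}$ is as close to $G^{\pm1}$ on $\C_{a_j}$ as we wish. Replace $(U_{j+1},V_{j+1})$ by $(U_{j+1}\widetilde G,\widetilde G^{-1}V_{j+1})$, so that it differs from $(U_j,V_j)$ by less than $2^{-j}$ on $\C_{a_j}$. The limit is a splitting over $\BB$.
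\end{proof}

We can now prove the corona theorem, first for the two auxiliary rings and then for their intersection.

\begin{theorem}\label{thm:corona}
Let $A$ be one of $\BB$, $\HH$ and $\Pp$, and let $f\in A^{1\times q}$. There is $g\in A^q$ with $fg=1$ if and only if $1/|f|$ is, respectively, bounded on every $\C_\varepsilon$ with $\varepsilon>0$, polynomially bounded on $\C_+$, or moderate.
\end{theorem}

\begin{proof}
The necessity follows from $1\leq|f||g|$. We prove the sufficiency.

Let $A=\BB$ and $a_j=2^{-j}$. Theorem~\ref{thm:tools}(a) gives solutions $g_j$ over $H^\infty(\C_{a_{j+1}})$. They satisfy $g_j=g_{j+1}+(I-g_{j+1}f)g_j$. Successively replace $g_{j+1}$ by the solution $g_{j+1}+(I-g_{j+1}f)y$, where $y\in H^\infty(\C_+)^q$ approximates $g_j$ on $\C_{a_j}$. We can thus arrange that $|g_{j+1}-g_j|\leq2^{-j}$ on $\C_{a_j}$. The limit is a solution over $\BB$.

Let $A=\HH$. After multiplication by a power of $\rho$, the row $f$ tends to zero at infinity, so it is bounded and uniformly continuous on $\Cbar$. Theorem~\ref{thm:tools}(a) gives $k\geq1$ and $g_0\in H^\infty(\C_+)^q$ with $fg_0=\rho^k$. For $j\geq1$, put $g_j(s):=g_0(s+\eta_j)$, where $\eta_j>0$ is so small that $|fg_j-\rho^k|\leq2^{-jk-j-3}$ on $\Cbar$. Let
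\[
\psi_0:=0,\qquad\psi_j(s):=\left(\frac{2^j}{s+2^j}\right)^k,\qquad y:=\rho^{-k}\sum_{j\geq1}(\psi_j-\psi_{j-1})g_j.
\]
Since $|1-\psi_j|\leq k|s|2^{-j}$ for $j\geq1$, the series converges locally uniformly on $\Cbar$, and $y$ is polynomially bounded. Since $|\psi_j|\leq2^{jk}|\rho|^k$, we have $|fy-1|\leq\frac14$. Theorem~\ref{thm:tools}(d) gives an entire $\tilde y$ such that $\tilde y-y$ is bounded and $|f\tilde y-1|\leq\frac12$ on $\Cbar$. Then $\tilde y/(f\tilde y)$ is a solution over $\HH$.

Let $A=\Pp$, and take solutions $g_B$ over $\BB$ and $g_H$ over $\HH$. By Lemma~\ref{lem:split}(2), $g_B=y+\rho^kz$ with $y\in\HH^q$, $z\in\BB^q$ and $k$ as large as we wish. The solution
\[
g_H+(I-g_Hf)y=g_B-\rho^k(I-g_Hf)z
\]
then has its entries both in $\HH$ and in $\BB$.
\end{proof}

\section{Coprime factorizations over $\PP$}\label{sec:P}

Our first main result answers the question recorded in \cite{LQ}. The proof uses the fact that an element of $\PP$ is subject to no bound in a thin layer along the imaginary axis.

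\begin{theorem}\label{thm:P}
The ring $\PP$ is projective free. Consequently, a plant is stabilizable over $\PP$ if and only if it has a doubly coprime factorization over $\PP$.
\end{theorem}

\begin{proof}
Let $E\neq0$ be an idempotent over $\PP$, and let $E=UV$ be a splitting over $\BB$. By Lemma~\ref{lem:split}(2), there is $\widetilde U$ over $\HH$ such that $\widetilde U-U$ has its entries in $\rho\BB$. Then $V\widetilde U\to I$ at infinity in every $\C_\varepsilon$. Hence there is a positive continuous function $\delta$, decreasing to zero, such that
\[
\|V\widetilde U-I\|\leq\tfrac12\quad\text{on}\quad\Gamma:=\{x+iy:x\geq\delta(|y|)\}.
\]
Each set $\C_\varepsilon\setminus\Gamma$ is bounded. Both $\Gamma$ and $\Gamma\cup i\R$ satisfy the hypothesis of Theorem~\ref{thm:tools}(d).

We first find a splitting over $\BB$ that is holomorphic across the axis. Let $E$ and $\widetilde U$ be holomorphic on a domain containing $\Cbar$. By Theorem~\ref{thm:tools}(e), there is a holomorphic splitting $E=WZ$ on this domain such that $T:=Z\widetilde U$ is upper triangular. Since $V\widetilde U=VWT$, the matrix $T$ is invertible on $\Gamma$. We may replace $(W,Z,T)$ by $(WR^{-1},RZ,RT)$ for any invertible entire $R$.

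The diagonal entries of $T$ have logarithms on the simply connected set $\Gamma$. Approximating these by entire functions and rescaling the rows, we obtain $|T_{jj}|\asymp1$ on $\Gamma$. Next, for $j=2,3,\dots$ and each $i<j$, subtract from row $i$ the product of row $j$ and an entire function within distance $1$ of $T_{ij}/T_{jj}$ on $\Gamma$. This makes column $j$ bounded on $\Gamma$ and leaves the earlier columns unchanged. In the end, $T^{\pm1}$ is bounded on $\Gamma$. On $\Gamma$ we have
\[
W=E\widetilde UT^{-1},\qquad Z=T(V\widetilde U)^{-1}V.
\]
So $W$ and $Z$ are bounded on each $\Gamma\cap\C_\varepsilon$, and therefore on each $\C_\varepsilon$.

We now correct the splitting on the axis. If $\gamma$ and $\eta>0$ are continuous on $i\R$, there is an entire $\phi$, bounded on $\Gamma$, with $|\phi-\gamma|<\eta$ on $i\R$. Indeed, choose an entire $\psi$ at distance less than $1$ from $\log\eta-1$ on $i\R$ and from $0$ on $\Gamma$. Then choose an entire $\chi$ at distance less than $1$ from $e^{-\psi}\gamma$ on $i\R$ and from $0$ on $\Gamma$, and put $\phi:=e^\psi\chi$.

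The Gram--Schmidt process gives a continuous upper triangular $G$ on $i\R$, with positive diagonal, such that $WG$ is isometric. Apply the preceding paragraph to the entries above the diagonal and to the logarithms of the diagonal entries. We get an invertible entire upper triangular $\widetilde G$ such that $\widetilde G^{\pm1}$ is bounded on $\Gamma$ and $\|G^{-1}\widetilde G-I\|\leq\frac12$ on $i\R$. Then $\widetilde G^{\pm1}$ is a matrix over $\BB$, and on $i\R$
\[
\|W\widetilde G\|\leq\tfrac32,\qquad\|\widetilde G^{-1}Z\|\leq2\|G^{-1}Z\|=2\|E\|.
\]
Thus $E=(W\widetilde G)(\widetilde G^{-1}Z)$ splits over $\PP$. The second assertion follows from Lemma~\ref{lem:graph}.
\end{proof}

\begin{remark}\label{rem:PL}
If $f\in\PP$ satisfies $|f(s)|\leq\exp(Me^{M|s|})$ on $\C_+$ for some $M>0$, then $f\in\Pp$. This follows from the Phragm\'en--Lindel\"of theorem, applied to $\rho^kf$ on a strip $0<\re s<\varepsilon<\pi/M$. So the two rings differ only by functions of extremely fast growth. We will see that Theorem~\ref{thm:P} cannot do without them.
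\end{remark}

\section{Coprime factorizations over $\Pp$}\label{sec:Pp}

An idempotent over $\Pp$ splits over $\BB$ and over $\HH$. The obstruction to finding a common splitting lies in the group
\[
\mathcal K:=\TT^\times/(\BB^\times\HH^\times).
\]
Each of the three groups of units is closed under real powers, so $\mathcal K$ is a real vector space, written multiplicatively. We begin with two lemmas that reduce matrices to scalars. A column is \emph{unimodular} if it has a left inverse.

\begin{lemma}\label{lem:position}
Let $r\geq2$ and $F\in GL_r(\TT)$, and let $e_1$ be the first basis vector. There is a column $v$, unimodular over $\HH$, such that $Fv\in e_1+\rho\BB^r$ and $Fv$ is unimodular over $\BB$.
\end{lemma}

\begin{proof}
Choose $k$ such that $\rho^{k-1}F$ is a matrix over $\BB$. By Lemma~\ref{lem:split}(2),
\[
\rho^{-k}F^{-1}e_1=h+b,\qquad h\in\HH^r,\quad b\in\BB^r,
\]
where $|h'(s)|\lesssim(1+|s|)^l$ on $\Cbar$ for some $l\geq0$. Put $\eta_j:=2^{-j(l+2)}$, and let $Z_j\subset\C^r$ be the $\eta_j$-neighborhood of the image under $h$ of the half-disc $\{s\in\Cbar:|s|\leq2^j\}$. This half-disc is a union of $O(2^{2j(l+1)}\eta_j^{-2})$ sets of diameter at most $2^{-jl}\eta_j$, and the image of each has diameter $O(\eta_j)$. Since $r\geq2$, the volume of $Z_j$ is
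\[
O\bigl(2^{2j(l+1)}\eta_j^{2r-2}\bigr)=O(4^{-j}).
\]
By the Borel--Cantelli lemma, some $\xi\in\C^r$ lies in only finitely many $Z_j$. As the half-discs increase, $|h(s)-\xi|\gtrsim(1+|s|)^{-l-2}$ on all of $\Cbar$. By Theorem~\ref{thm:corona}, $v:=\rho^k(h-\xi)$ is unimodular over $\HH$.

The column $Fv=e_1-\rho^kF(b+\xi)$ lies in $e_1+\rho\BB^r$. It has no zeros in $\C_+$ and tends to $e_1$ at infinity in every $\C_\varepsilon$. Hence it is bounded below on every $\C_\varepsilon$, and Theorem~\ref{thm:corona} applies again.
\end{proof}

\begin{lemma}\label{lem:diagonal}
Every $F\in GL_r(\TT)$ has the form $F_B\diag(1,\dots,1,f)F_H$ with $F_B\in GL_r(\BB)$, $F_H\in GL_r(\HH)$ and $f\in\TT^\times$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=1$ being trivial. Over a projective free ring, a unimodular column $v$ is the first column of an invertible matrix: if $gv=1$ and $I-vg=UV$ is a splitting, take $(v\ \ U)$. Apply this to the columns $v$ and $Fv$ of Lemma~\ref{lem:position}. Up to invertible factors over $\BB$ on the left and over $\HH$ on the right, $F$ becomes $\left(\begin{smallmatrix}1&x\\0&F_1\end{smallmatrix}\right)$ with $F_1\in GL_{r-1}(\TT)$. Lemma~\ref{lem:split}(2), with a large exponent, gives a row $y$ over $\HH$ such that $z:=(x-y)F_1^{-1}$ is a row over $\BB$. Then
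\[
\begin{pmatrix}1&x\\0&F_1\end{pmatrix}=\begin{pmatrix}1&z\\0&I\end{pmatrix}\begin{pmatrix}1&0\\0&F_1\end{pmatrix}\begin{pmatrix}1&y\\0&I\end{pmatrix},
\]
and the induction hypothesis applies to $F_1$.
\end{proof}

The second main result describes the gap between stabilizability and coprime factorizability.

\begin{theorem}\label{thm:main}
Let $P\in Q(\Pp)^{n\times m}$.
\begin{enumerate}
\item The plant $P$ is stabilizable over $\Pp$ if and only if it has right coprime factorizations $N_BD_B^{-1}$ over $\BB$ and $N_HD_H^{-1}$ over $\HH$. In that case $\det D_H/\det D_B\in\TT^\times$, and its class $\kappa(P)\in\mathcal K$ depends only on $P$.
\item Let $P$ be stabilizable over $\Pp$. Then the existence of a right coprime, of a left coprime, and of a doubly coprime factorization over $\Pp$ are each equivalent to $\kappa(P)=1$. Every stabilizing controller $C$ satisfies $\kappa(C)=\kappa(P)^{-1}$.
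\item Every element of $\mathcal K$ is the class of a stabilizable scalar plant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E\neq0$ be an idempotent over $\Pp$. Take splittings $E=U_BV_B$ over $\BB$ and $E=U_HV_H$ over $\HH$. The matrix $F:=V_BU_H$ has the inverse $V_HU_B$ over $\TT$, and
\[
U_H=U_BF,\qquad V_B=FV_H.
\]
Other splittings change $F$ by invertible factors over $\BB$ on the left and over $\HH$ on the right. So the class $\kappa(E)\in\mathcal K$ of $\det F$ is well defined. If $E$ splits over $\Pp$, we can take $F=I$. Conversely, if $\kappa(E)=1$, Lemma~\ref{lem:diagonal} gives $F=F_BF_H$ with $F_B$ invertible over $\BB$ and $F_H$ invertible over $\HH$. Then
\[
U:=U_BF_B=U_HF_H^{-1},\qquad V:=F_B^{-1}V_B=F_HV_H
\]
form a splitting over $\BB\cap\HH$. Thus $E$ splits over $\Pp$ if and only if $\kappa(E)=1$.

If $U_B'$, $U_H'$ and $F'$ are the corresponding matrices for $I-E\neq0$, then $(U_H\ \ U_H')=(U_B\ \ U_B')\diag(F,F')$. The two block matrices are invertible over $\HH$ and $\BB$, respectively. Hence
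\begin{equation}\label{eq:complement}
\kappa(E)\,\kappa(I-E)=1.
\end{equation}

(1) The necessity follows from Lemmas~\ref{lem:graph} and~\ref{lem:free}. Conversely, the two factorizations give graph projections $E_B$ over $\BB$ and $E_H$ over $\HH$. They have the same range over the field of meromorphic functions, so $E_B-E_H=E_H(E_B-E_H)(I-E_H)$. Write $E_B-E_H=Y+\rho^kZ$ with $Y$ over $\HH$, $Z$ over $\BB$ and $k$ large. Then
\[
E:=E_H+E_HY(I-E_H)=E_B-\rho^kE_HZ(I-E_H)
\]
is a graph projection over $\Pp$. For any graph projection $E$ over $\Pp$, we may take $U_B=\binom{D_B}{N_B}$ and $U_H=\binom{D_H}{N_H}$. This gives $F=D_B^{-1}D_H$, so $\kappa(P)=\kappa(E)$ is well defined.

(2) The equivalences follow from Lemma~\ref{lem:graph} and \eqref{eq:complement}. If $E$ comes from the controller $C$, then $I-E$ is a graph projection of $C$ after the two blocks of coordinates are exchanged. So $\kappa(C)=\kappa(P)^{-1}$.

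(3) Given $f\in\TT^\times$, apply Lemma~\ref{lem:position} to $F=f^{-1}I_2$, and write $v=(v_1,v_2)^T$. Then $v_1\neq0$. The plant $v_2/v_1\in Q(\HH)=Q(\Pp)$ has coprime factorizations with $D_H=v_1$ and $D_B=v_1/f$.
\end{proof}

\begin{remark}
The range of $E$ over $\Pp$ is isomorphic to $\{v\in\HH^r:Fv\in\BB^r\}$, and an isomorphism of ranges carries splittings to splittings with the same $F$. So nonzero finitely generated projective $\Pp$-modules are classified by their rank and by $\kappa$, and $\mathcal K$ is the Picard group of $\Pp$. Since $\mathcal K$ has no torsion, $\diag(P,\dots,P)$ has a coprime factorization only if the stabilizable plant $P$ has one. In contrast, $\diag(P,C)$ has one whenever $C$ stabilizes $P$.
\end{remark}

Next, we decide when a class is trivial. For $f\in\TT^\times$ and real $\nu\geq1$, consider the Fej\'er means
\[
\Phi_\nu(s):=\sum_{0\leq j<\nu}\Bigl(1-\frac j\nu\Bigr)\re\,(\log f)^{[j]}(s).
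\]
Since $\log f(i\omega+1-w)=\sum_j(\log f)^{[j]}(i\omega)w^j$ for $|w|<1$, we have for integer $\nu$
\begin{equation}\label{eq:fejer}
\Phi_\nu(i\omega)=\lim_{r\uparrow1}\int_{-\pi}^\pi\mathcal F_\nu(t)\log|f(i\omega+1-re^{it})|\,\frac{dt}{2\pi},
\end{equation}
where $\mathcal F_\nu(t):=\sin^2(\nu t/2)/(\nu\sin^2(t/2))$ is the Fej\'er kernel. For other $\nu$, the function $\Phi_\nu$ is a convex combination of $\Phi_{\lfloor\nu\rfloor}$ and $\Phi_{\lceil\nu\rceil}$.

\begin{theorem}\label{thm:test}
The class of $f\in\TT^\times$ in $\mathcal K$ is trivial if and only if there is a constant $K$ such that, for every $L>0$ and all sufficiently large $|\omega|$,
\begin{equation}\label{eq:test}
\max_{1\leq\nu\leq L\log\log|\omega|}|\Phi_\nu(i\omega)|\leq K\log|\omega|.
\end{equation}
\end{theorem}

\begin{proof}
Let $f=gh$ with $g\in\BB^\times$ and $h\in\HH^\times$. The kernel $\mathcal F_\nu$ is nonnegative and has mean $1$. So by \eqref{eq:fejer}, the contribution of $h$ to $\Phi_\nu(i\omega)$ is $O(\log|\omega|)$, uniformly in $\nu$. Given $L$, put $r:=e^{-1/(2L)}$. The function $\log|g(i\omega+1-w)|$ is bounded on $|w|\leq r$, uniformly in $\omega$, so $|\re\,(\log g)^{[j]}(i\omega)|\lesssim r^{-j}$. For $\nu\leq L\log\log|\omega|$, the contribution of $g$ is therefore $O(\nu r^{-\nu})=o(\log|\omega|)$. This proves the necessity.

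Assume now \eqref{eq:test}, and put $u:=\log|f|$. On each $\C_a$ with $a>0$ we have $|u(s)|\lesssim\log(2+|s|)$. Taking Fourier coefficients of $u$ on circles centered at $s+1$, we obtain for each $a\in(0,\frac12]$
\begin{equation}\label{eq:coefficients}
|\re\,(\log f)^{[j]}(s)|\lesssim(1+\re s-a)^{-j}\log(2+|s|),\qquad s\in\Cbar.
\end{equation}
Consider the de la Vall\'ee Poussin means
\[
\Psi_\nu:=2\Phi_{2\nu}-\Phi_\nu=\sum_{0\leq j<2\nu}\min\Bigl(1,2-\frac j\nu\Bigr)\re\,(\log f)^{[j]}.
\]
Fix $x\in(0,1]$. From \eqref{eq:coefficients} with $a=x/2$ and with $a=\frac12$, we get
\begin{align}
|(u-\Psi_\nu)(x+iy)|&\lesssim(1+x/2)^{-\nu}\log(2+|y|),\label{eq:a}\\
|\Psi_\nu(s)|&\lesssim4^\nu\log(2+|s|)\qquad(s\in\Cbar),\label{eq:b}\\
|(\Psi_\nu-\Psi_\mu)(iy)|&\lesssim4^{\max(\nu,\mu)}|\nu-\mu|\log(2+|y|).\label{eq:c}
\end{align}

We let $\nu$ depend on the frequency. Choose a continuous function $\nu(\omega)\geq1$ that equals $t\lambda(t)$ for large $|\omega|$, where $t=\log\log|\omega|$, $0\leq\lambda'\leq1$ and $\lambda(t)\to\infty$. Since $K$ does not depend on $L$, we can let $\lambda$ grow so slowly that
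\[
v(\omega):=\Psi_{\nu(\omega)}(i\omega)\quad\text{satisfies}\quad|v(\omega)|\leq3K\log|\omega|
\]
for large $|\omega|$. Note that $4^{\nu(\omega)}=|\omega|^{o(1)}$ and $\nu'(\omega)=O(1/|\omega|)$.

Let $\hat v$ be the Poisson integral of $v$ in $\C_+$. It is $O(\log(2+|s|))$, because $\log|1+s|$ is the Poisson integral of its boundary values. By \eqref{eq:b}, each $\Psi_\nu$ is also the Poisson integral of its boundary values. Hence
\[
(\hat v-\Psi_{\nu(\omega)})(x+i\omega)=\frac1\pi\int_\R\frac{x\,(\Psi_{\nu(y)}-\Psi_{\nu(\omega)})(iy)}{x^2+(y-\omega)^2}\,dy.
\]
The part $|y-\omega|\leq|\omega|^{1/2}$ of this integral is $O(|\omega|^{-1/2+o(1)})$ by \eqref{eq:c}. The same estimate holds for the remaining part, by \eqref{eq:b} and the bound on $v$. Moreover, $(u-\Psi_{\nu(\omega)})(x+i\omega)\to0$ by \eqref{eq:a}, since $\lambda\to\infty$. Thus $u-\hat v$ is bounded on the line $\re s=x$. It has logarithmic growth, so it is bounded on $\C_x$ by the Phragm\'en--Lindel\"of theorem. This holds for every $x\in(0,1]$.

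Finally, Theorem~\ref{thm:tools}(d) gives an entire $\phi$ with $|\phi(i\omega)-v(\omega)|\leq1$. The Poisson integral of $\re\phi(i\omega)$ differs from $\hat v$ by at most $1$. Its difference with $\re\phi$ vanishes on the axis, so by reflection it extends harmonically to $\C$. It therefore equals $\log|h|$ for some $h\in\HH^\times$, and $f/h\in\BB^\times$.
\end{proof}

For plants with entries in $\BB$, the test can be read directly from the size of the plant. This class contains the transfer functions of all well-posed systems whose semigroup has growth bound at most zero.

\begin{theorem}\label{thm:loglog}
Let $P$ be stabilizable over $\Pp$ and have its entries in $\BB$. Then $P$ has a doubly coprime factorization over $\Pp$ if and only if there is a constant $K$ such that, for every $c>0$, the function $(1+|s|)^{-K}\|P(s)\|$ is bounded on
\[
R_c:=\left\{s:\re s\geq\frac c{\log\log(3+|s|)}\right\}.
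\]
\end{theorem}

\begin{proof}
We can take $D_B=I$. After multiplying $D_H$ and $N_H$ by a constant and a power of $\rho$, we have $|\det D_H|\leq1$ on $\C_+$. Put $f:=1/\det D_H$. Then $u:=\log|f|$ is nonnegative and harmonic on $\C_+$. By Theorems~\ref{thm:main} and~\ref{thm:test}, the factorization exists if and only if $f$ passes the test \eqref{eq:test}.

We have $P=fN_H\operatorname{adj}D_H$, and $D_H^{-1}=V_H\binom IP$ for a matrix $V_H$ over $\HH$. So on $\C_+$,
\begin{equation}\label{eq:uP}
u(s)+\log(2+|s|)\asymp\log(1+\|P(s)\|)+\log(2+|s|).
\end{equation}

For an integer $\nu\geq1$, let $\mathcal P_\nu$ be the Poisson kernel of the unit disc at the point $1-1/\nu$. For $|t|\leq\pi$ we have $\mathcal P_\nu(t)\asymp\min(\nu,1/(\nu t^2))$. We also have
\[
\sum_{l=1}^\nu\sin^2\frac{lt}2=\frac{2\nu+1}4-\frac{\sin((\nu+\frac12)t)}{4\sin(t/2)}\gtrsim\nu\min(1,\nu^2t^2),
\]
as one sees from the sum when $\nu|t|\leq\pi$ and from the closed form otherwise. Hence $\mathcal F_\nu\lesssim\mathcal P_\nu\lesssim\nu^{-2}\sum_{l\leq\nu}l\mathcal F_l$. Since $u\geq0$, formula \eqref{eq:fejer} gives
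\begin{equation}\label{eq:compare}
0\leq\Phi_\nu(i\omega)\lesssim u(1/\nu+i\omega)\lesssim\max_{1\leq l\leq\nu}\Phi_l(i\omega),
\end{equation}
with absolute constants.

Suppose that $P$ satisfies the growth condition. For integers $\nu\leq2L\log\log|\omega|$, the point $1/\nu+i\omega$ lies in $R_{1/(2L)}$. So \eqref{eq:uP} and \eqref{eq:compare} give \eqref{eq:test} for large $|\omega|$, with a constant independent of $L$.

Conversely, suppose that $f$ passes the test. Let $s=x+i\omega\in R_c$, with $x\leq1$ and $|\omega|$ large. Then $\nu:=\lceil1/x\rceil\leq(3/c)\log\log|\omega|$, and Harnack's inequality gives $u(s)\leq2u(1/\nu+i\omega)$. By \eqref{eq:uP} and \eqref{eq:compare}, $\|P(s)\|\leq|\omega|^{K'}$ with $K'$ independent of $c$. The rest of $R_c$ lies in some $\C_\varepsilon$, where $P$ is bounded.
\end{proof}

\section{Solvability of the robust regulation problem}\label{sec:regulation}

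In this section, stable means having entries in $\Pp$. Let $\Theta\in Q(\Pp)$ be a scalar signal generator. As in \cite{LQ,LaakkonenMIMO}, a controller $C$ is \emph{robustly regulating} if it stabilizes $P$ and
\begin{equation}\label{eq:regulation}
\Theta\,(I-P'C)^{-1}\begin{pmatrix}I&P'\end{pmatrix}
\end{equation}
is stable for every plant $P'$ that it stabilizes. By the internal model principle of those papers, it is enough to check $P'=P$. Indeed, that case gives $\Theta I=\alpha+\beta C$ with the stable matrices $\alpha=\Theta(I-PC)^{-1}$ and $\beta=-\alpha P$. Substituting this into \eqref{eq:regulation} settles every $P'$.

Let $\sigma(s)$ be the minimum of $|yP(s)|$ over unit row vectors $y$. For rational systems, solvability means that $\sigma$ does not vanish at the unstable poles of $\Theta$. The next theorem gives the counterpart for polynomial stability. It assumes that $\Theta$, viewed as a plant, is stabilizable. This holds, for instance, for $\Theta=\sum_ka_k/(s-i\omega_k)$ with summable $a_k>0$ and real $\omega_k$ such that $|\omega_k|\to\infty$, since the controller $-1$ is then stabilizing.

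\begin{theorem}\label{thm:regulation}
Let $P$ and $\Theta$ be stabilizable over $\Pp$. A robustly regulating controller exists if and only if the function $\min(|\Theta|,1/\sigma)$, defined away from the poles of $P$ and $\Theta$, is moderate.
\end{theorem}

\begin{proof}
Let $C$ be robustly regulating, and put $S:=(I-PC)^{-1}$. From $I=S-PCS$ we get $1\leq\|S\|+\sigma\|CS\|$. Thus $\min(|\Theta|,1/\sigma)\leq\|\Theta S\|+\|CS\|$, which is moderate.

For the converse, consider the ideal
\[
J:=\{x\in\Pp:\Theta x\in\Pp\}.
\]
By \eqref{eq:graph} for $\Theta$, there are $a,b\in J$ with $a-\Theta b=1$. So $|a|+|b|\geq1/\max(1,|\Theta|)$. Let $E_0$ be a graph projection of $P$, and put $\Pi:=(0\ \ I_n)$ and $Z:=\Pi E_0$. At a point where $\sigma>0$, each unit row $y$ admits a column $\xi$ with $P\xi=y^*$ and $|\xi|\leq1/\sigma$. Then $yZ\binom\xi{y^*}=1$, and hence $|yZ|^2\geq(1+\sigma^{-2})^{-1}$. By the Cauchy--Binet formula, the squared moduli of the $n\times n$ minors of $Z$ sum to at least $(1+\sigma^{-2})^{-n}$.

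By continuity, the row formed by $a$, $b$ and these minors satisfies the condition of Theorem~\ref{thm:corona} over $\Pp$. Cramer's rule then gives $x\in J$ and a stable $R$ with $ZR=(1-x)I$. The graph projection $E:=E_0+E_0R\Pi(I-E_0)$ satisfies
\[
\Pi(I-E)=x\,\Pi(I-E_0),
\]
so $\Theta\Pi(I-E)$ is stable. This property survives the modification \eqref{eq:perturb} if we choose $d$ such that $d\Theta$ and $d\Theta P$ are also stable. We may therefore assume that $E$ comes from a controller $C$. Then $\Pi(I-E)=(I-PC)^{-1}(-P\ \ I)$, and $C$ is robustly regulating.
\end{proof}

\section{Examples}\label{sec:examples}

We first give a family of stabilizable plants in which coprime factorizations disappear at a sharp threshold. We then use one of them as a signal generator.

\begin{example}\label{exa:plant}
Let $0<\delta_k\leq1$ and $\delta_k\to0$. For $\omega=\pm2^k$ with $k\geq3$, put
\[
p_\omega(s):=\left(\frac{\delta_k}{s-i\omega}\right)^k,\qquad d_\omega(s):=\left(\frac{s-i\omega}{s-i\omega+\delta_k}\right)^k,
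\]
and let $p:=\sum_\omega p_\omega$ and $d:=\prod_\omega d_\omega$. We claim that \emph{$p$ is stabilizable over $\Pp$, and that it has a weakly coprime factorization over $\Pp$ if and only if $\delta_k\log k\to0$.}

The functions $p$ and $d$ are meromorphic in $\C$, and $d$ and $pd$ are holomorphic near $\Cbar$. Since $\sum_k(\delta_k/\varepsilon)^k<\infty$ for all $\varepsilon>0$, we have $p\in\BB$. So $p/1$ is a coprime factorization over $\BB$.

The half-discs $\Delta_\omega:=\{s\in\Cbar:|s-i\omega|<|\omega|/4\}$ are disjoint. On $\Cbar\setminus\Delta_\omega$ we have $|p_\omega|\leq2^{-k}$ and $|\log|d_\omega||\leq k2^{2-k}$. Hence $p$ is bounded and $|d|\asymp1$ outside all the half-discs. On $\Delta_\omega$, with constants independent of $\omega$, we have $p=p_\omega+O(1)$ and
\[
|d|+|pd|\asymp\frac{|s-i\omega|^k+\delta_k^k}{|s-i\omega+\delta_k|^k}\in[2^{-k},2].
\]
Since $|s|\asymp2^k$ there, we get $|\rho|\lesssim|d|+|pd|\lesssim1$ on $\Cbar$. By Theorem~\ref{thm:corona}, $(pd)/d$ is a coprime factorization over $\HH$. Theorem~\ref{thm:main} now shows that $p$ is stabilizable over $\Pp$.

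As $k\to\infty$, the distance from $i\omega$ to $R_c$ is $(1+o(1))\,c/\log k$. Therefore
\[
\sup_{R_c\cap\Delta_\omega}|p_\omega|=\left((1+o(1))\frac{\delta_k\log k}c\right)^k.
\]
This is $O(2^{Kk})$ for every $c>0$, with $K$ independent of $c$, if and only if $\delta_k\log k\to0$. The claim follows from Theorems~\ref{thm:main} and~\ref{thm:loglog} and Lemma~\ref{lem:graph}(2).

The choice $\delta_k=1/\log k$ gives the plant \eqref{eq:intro}. Thus $\mathcal K$ is nontrivial, and neither this plant nor any of its stabilizing controllers over $\Pp$ has a weakly coprime factorization over $\Pp$. By Theorem~\ref{thm:P}, the plant does have a coprime factorization over $\PP$. However, one of the four functions in any associated B\'ezout identity must violate the doubly exponential bound of Remark~\ref{rem:PL}.

The plants $p$ have simple realizations. Let $J_k$ be the $k\times k$ nilpotent Jordan block and let $\gamma_k^2=2^{1-k}\delta_k$. Then
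\[
p_\omega(s)=\gamma_ke_1^T(s-i\omega-2\delta_kJ_k)^{-1}\gamma_ke_k.
\]
Taking the orthogonal sum over $\omega$, we obtain a system whose generator is a compact perturbation of a skew-adjoint operator, and whose control and observation operators are bounded. Moreover, $p\to0$ uniformly as $\re s\to\infty$, so $X=1+Yp\to1$ in \eqref{eq:graph}. Every stabilizing controller is therefore bounded on some right half-plane. Averaging $E(s)$ with $\overline{E(\bar s)}$ gives one that is real on the real axis.
\hfill$\blacksquare$
\end{example}

\begin{example}
Let $\Theta$ be the function \eqref{eq:intro}, and take the plant $\rho=1/(1+s)$. The function $\min(|\Theta|,|1+s|)$ is moderate, so the robust regulation problem over $\Pp$ is solvable by Theorem~\ref{thm:regulation}.

It is shown in \cite[Section~3]{LQ} that the denominator $\theta$ of a weakly coprime factorization of a generator is a minimal internal model: the generator and $\theta^{-1}$ have the same robustly regulating controllers. Here no nonzero $\theta\in\Pp$ has this property. Indeed, the stabilizing controllers $C$ of $\rho$ correspond bijectively to the elements $a=(1-\rho C)^{-1}$ of $1+\rho\Pp$. Such a controller is robustly regulating if and only if $a$ lies in the ideal $J$ of Section~\ref{sec:regulation}. An ideal that contains some $a_0=1+\rho b_0$ is generated by its intersection with $1+\rho\Pp$, because each of its elements $x$ satisfies
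\[
x=(x+b_0)\,a_0-b_0\,(a_0+\rho x).
\]
So the property would force $J=\theta\Pp$. Then $(\theta\Theta)/\theta$ would be weakly coprime, contrary to Example~\ref{exa:plant}.
\hfill$\blacksquare$
\end{example}

\section{Concluding Remarks}\label{sec:conclusions}

The theorem of Inouye and Smith remains true over $\PP$, but the factors it provides, or their B\'ezout coefficients, may fail to be polynomially input-output stable. Over $\Pp$ the theorem fails, and the failure is measured exactly by the class $\kappa$. Factorization-free methods such as those of \cite{LQ,LaakkonenMIMO} thus reach polynomially stabilizable systems that have no coprime factorization over $\Pp$. On the other hand, Theorem~\ref{thm:loglog} justifies the use of coprime factorizations for stabilizable plants over $\BB$ under a mild growth condition.

The factorizations constructed here have complex coefficients. We have not addressed real factorizations of real plants, nor the solvability of the robust regulation problem for generators that are not stabilizable.

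\begin{thebibliography}{99}

\bibitem{Anantharam} V. Anantharam. On stabilization and the existence of coprime factorizations. \emph{IEEE Trans. Automat. Control}, 30:1030--1031, 1985.

\bibitem{BL} A. Beauville and Y. Laszlo. Un lemme de descente. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 320:335--340, 1995.

\bibitem{BrudnyiSasane} A. Brudnyi and A. Sasane. Sufficient conditions for the projective freeness of Banach algebras. \emph{J. Funct. Anal.}, 257:4003--4014, 2009.

\bibitem{FrentzSasane} M. Frentz and A. Sasane. A subalgebra of the Hardy algebra relevant in control theory and its algebraic-analytic properties. arXiv:1305.1452, 2013.

\bibitem{Gaier} D. Gaier. \emph{Lectures on Complex Approximation}. Birkh\"auser, 1987.

\bibitem{Garnett} J. B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Inouye} Y. Inouye. Parametrization of compensators for linear systems with transfer functions of bounded type. In \emph{Proc. 27th IEEE Conference on Decision and Control}, 1988.

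\bibitem{Kaplansky} I. Kaplansky. Elementary divisors and modules. \emph{Trans. Amer. Math. Soc.}, 66:464--491, 1949.

\bibitem{Karoubi} M. Karoubi. Localisation de formes quadratiques I. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 7:359--403, 1974.

\bibitem{LaakkonenPhd} P. Laakkonen. \emph{Robust Regulation for Infinite-Dimensional Systems and Signals in the Frequency Domain}. PhD thesis, Tampere University of Technology, Publication 1166, 2013.

\bibitem{LaakkonenMIMO} P. Laakkonen. A fractional representation approach to the robust regulation problem for multi-input multi-output systems. \emph{Internat. J. Robust Nonlinear Control}, 2022. doi:10.1002/rnc.6246, arXiv:2005.11125.

\bibitem{LP} P. Laakkonen and S. Pohjolainen. Frequency domain robust regulation of signals generated by an infinite-dimensional exosystem. \emph{SIAM J. Control Optim.}, 53:139--166, 2015.

\bibitem{LQ} P. Laakkonen and A. Quadrat. A fractional representation approach to the robust regulation problem for SISO systems. arXiv:1703.01803, 2017.

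\bibitem{Lax} P. D. Lax. Translation invariant spaces. \emph{Acta Math.}, 101:163--178, 1959.

\bibitem{MoriAbe} K. Mori and K. Abe. Feedback stabilization over commutative rings: further study of the coordinate-free approach. \emph{SIAM J. Control Optim.}, 39:1952--1973, 2001.

\bibitem{PL} L. Paunonen and P. Laakkonen. Polynomial input-output stability for linear systems. \emph{IEEE Trans. Automat. Control}, 60:2797--2802, 2015.

\bibitem{Quadrat} A. Quadrat. The fractional representation approach to synthesis problems: an algebraic analysis viewpoint, Parts I and II. \emph{SIAM J. Control Optim.}, 42:266--299 and 300--320, 2003.

\bibitem{Rudin} W. Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem{Serre} J.-P. Serre. Modules projectifs et espaces fibr\'es \`a fibre vectorielle. \emph{S\'eminaire Dubreil}, Expos\'e 23, 1957--1958.

\bibitem{Smith} M. C. Smith. On stabilization and the existence of coprime factorizations. \emph{IEEE Trans. Automat. Control}, 34:1005--1007, 1989.

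\bibitem{Sule} V. R. Sule. Feedback stabilization over commutative rings: the matrix case. \emph{SIAM J. Control Optim.}, 32:1675--1695, 1994.

\bibitem{Vidyasagar} M. Vidyasagar. \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\bibitem{VSF} M. Vidyasagar, H. Schneider, and B. A. Francis. Algebraic and topological aspects of feedback stabilization. \emph{IEEE Trans. Automat. Control}, 27:880--894, 1982.

\end{thebibliography}

\end{document}
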